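# The optimal median of random arrays: a one-half law and a one-third law

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $K$ return arrays of length $T$, the Optimal Median Problem asks for the convex combination with the largest sample median. We solve it asymptotically when the returns are independent, with a common even log-concave density $f$ of variance $\sigma^2$, and $K=T^{\kappa+o(1)}$ with $\kappa>0$, $\kappa\ne2/3$. Unless $f$ is a Laplace density, the optimal portfolio has exactly one position of non-vanishing size. Its weight tends to $1/2$ if $\kappa<2/3$ and to $1/3$ if $\kappa>2/3$. Every portfolio has true median zero, but the optimal sample median has order $K^{1/4}T^{-1/2}$ in the first case and is asymptotic to $\big(8\sigma^2\ln(KT^{-2/3})/(9f(0)T)\big)^{1/3}$ in the second. We also find the limiting weight when one asset has a small true advantage and, for normal returns, when there is a common factor of non-critical strength. In the first of these models, maximizing the median can forfeit two thirds of an advantage that maximizing the mean collects in full.

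**Keywords** Global optimization · Median optimization · Random instances · Portfolio diversification · Robust statistics

## 1 Introduction

Let $R$ be a $T\times K$ matrix whose columns are the observed returns of $K$ assets. The Optimal Median Problem asks for non-negative weights $\lambda_1,\dots,\lambda_K$, summing to one, for which the median of the array $R\lambda$ is largest. We ask what the optimal weights are when $R$ is large and random.

Benati and Rizzi [2] introduced the problem in order to replace the sample mean of the Markowitz model by a robust estimator. They proved it APX-hard and solved small instances by branch&bound. On stock data they found diversified solutions although no risk constraint was imposed, whereas the mean is always maximized by a single asset. Benati [1] observed the effect again in models with risk constraints. These experiments leave two questions. Why does the median diversify? Does it remain a good estimator once it is optimized over portfolios?

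We answer both for independent returns with a common symmetric log-concave density, when $K=T^{\kappa+o(1)}$ and $0<\kappa\neq 2/3$. This covers normal returns and the uniform random problems of [2]. The optimal portfolio has two parts. A large position keeps the return distribution wide, so that few observations lie near its median. Many very small positions are then fitted to push those few observations upwards. For every such density except the Laplace one, the large position is a single asset, and its weight tends to
$$
\tfrac12\quad\text{if }\kappa<\tfrac23,\qquad\qquad \tfrac13\quad\text{if }\kappa>\tfrac23 .
$$
In this model, therefore, diversification comes from fitting noise. The spurious gain exceeds, by a power of $T$, the error $\sqrt{\ln K/T}$ with which the individual asset medians can be estimated.

Estimation error in large portfolios has been studied mainly for convex criteria, such as variance [9,10] and Expected Shortfall [4]. Uniform bounds on the empirical distributions of convex combinations are given in [12], but they do not identify an optimizer. The closest work that we know concerns maximum $\ell_1$-margin classifiers. A cube-root rate was proved for them in [7], and Stojanovic, Donhauser and Yang [14] obtained sharp asymptotics for Gaussian data. The balance between a sparse main part and a dense correction, which gives both the cube root and our fraction $1/3$, already underlies their analysis. Their problem is convex, because the observations to be satisfied are prescribed. Here any half of the observations may be chosen, and the data need not be Gaussian.

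Sect. 2 sets up the model and formulates an upper and a lower bound on the median that can be reached with given large positions. Sect. 3 proves both bounds for $\kappa<2/3$, by comparison with a self-similar Gaussian process. Sect. 4 proves them for $\kappa>2/3$, using a potential function and an explicit portfolio. Sect. 5 deduces the main result, Theorem 13, and treats a better asset and a common factor.

## 2 Random returns and the optimal median problem

Let $T$ be odd and let $\Delta_K=\{\lambda\in\mathbf R_+^K:\sum_j\lambda_j=1\}$. The problem is
$$
\max\{\operatorname{med}(R\lambda):\lambda\in\Delta_K\}.\tag{P}
$$

**Definition 1** The *noise matrix* $X$ is a $T\times K$ matrix of independent entries with a fixed even log-concave density $f$. We let $T\to\infty$ and $\ln K/\ln T\to\kappa$, where $0<\kappa<\infty$ and $\kappa\neq2/3$.

We rescale so that the variance is 1, and put $f_0=f(0)$ and $\ell=\ln T$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ depend only on $f$, $\kappa$ and parameters declared fixed. All $o(\cdot)$ terms are uniform over the portfolios considered. The inequalities of Hoeffding, Bernstein, Sudakov, Sudakov–Fernique and Dudley are used in their textbook forms [15].

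Let $\xi$ be distributed as a row of $X$, and put $V_v=\langle\xi,v\rangle$. For $v\ne0$, the density $f_v$ of $V_v$ is even and log-concave, since convolution preserves both properties. Define
$$
N_v(x)=\#\{i:(Xv)_i\ge x\},\qquad Z_v(x)=N_v(x)-T\,\mathbf P(V_v\ge x).
$$
Then $\operatorname{med}(Xv)\ge x$ if and only if $N_v(x)>T/2$. We write $v_{(1)}\ge v_{(2)}\ge\cdots$ for the ranked entries of $v$.

**Definition 2** The *width* of $v$ is $\nu(v)=f_0/f_v(0)$, with $\nu(0)=0$. The *small mass* of a portfolio $\lambda$ is
$$
\eta(\lambda)=\sum_{k>s}\lambda_{(k)},\qquad\text{where } s=\big\lceil\min\{K,T^{2/3}\}/\ell^4\big\rceil .
$$
The *profile* is
$$
\Phi(\nu,\eta)=\begin{cases}2\sqrt{\nu\eta}&\text{if }\kappa<2/3,\\ (27\nu\eta^2/4)^{1/3}&\text{if }\kappa>2/3.\end{cases}
$$

We shall find a deterministic scale $m=m_T$ for which the following two statements hold for every fixed $\varepsilon\in(0,1)$.

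**(U)** W.h.p., every $\lambda\in\Delta_K$ satisfies $\operatorname{med}(X\lambda)\le m\,[\Phi(\nu(\lambda),\eta(\lambda))+\varepsilon]$.

**(L)** Fix $J$ and $h\in\mathbf R_+^J$ with $0<\|h\|_1<1$. W.h.p., some $\lambda\in\Delta_K$ whose first $J$ weights are $h$ satisfies $\operatorname{med}(X\lambda)\ge m\,[\Phi(\nu(h),1-\|h\|_1)-\varepsilon]$.

### 2.1 Properties of the width

**Lemma 1** *Let $U$ have an even log-concave density $\rho$ and standard deviation $\tau$. Then $\rho(0)\asymp1/\tau$ and $\mathbf E|U|\asymp\tau$. For $x\ge0$,*
$$
\rho(0)(1-2\rho(0)x)\le\rho(x)\le\rho(0),\qquad \mathbf P(|U|\ge x)\le e^{-2\rho(0)x}.\tag{1}
$$
*Consequently,*
$$
\big|\mathbf P(U\ge x)-\tfrac12+\rho(0)x\big|\le\rho(0)^2x^2\quad(x\in\mathbf R),\tag{2}
$$
$$
\mathbf P(U\ge x)\le\tfrac12-c\min\{1,x/\tau\}\quad(x\ge0).\tag{3}
$$

*Proof* The density decreases in $|x|$. By log-concavity, $\mathbf P(U\ge x)/\rho(x)=\int_0^\infty\rho(x+y)/\rho(x)\,dy$ is non-increasing where $\rho>0$. Hence $\rho(x)\ge\rho(0)\mathbf P(|U|\ge x)$ for $x\ge0$. Integrating this differential inequality gives the tail bound in (1). Inserting $\mathbf P(|U|\ge x)\ge1-2\rho(0)x$ gives the density bound. The moment estimates follow from the tail bound and $\rho\le\rho(0)$. Finally, (2) and (3) follow from (1). □

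In particular $\max|X_{ij}|\le C\ell$ w.h.p., and we work on this event when rounding weights.

**Lemma 2** *Let $v,w\in\mathbf R_+^K$.*

(i) *$\nu(v)\asymp\|v\|_2$, and $\nu$ is positively homogeneous and non-decreasing in each coordinate.*

(ii) *If $v,w$ have disjoint supports, then $\nu(v+w)\le\nu(v)+\nu(w)$. In particular $\nu(v)\le\|v\|_1$.*

(iii) *Suppose that $f$ is not a Laplace density. For every $\delta>0$ there is $c_\delta>0$ such that $\nu(v)\le\|v\|_1-c_\delta$ whenever $\|v\|_1\le1$ and $v_{(2)}\ge\delta$.*

*Proof* For non-zero vectors with disjoint supports, $f_{v+w}(0)=\mathbf Ef_v(V_w)$, and $f_v$ decreases in $|x|$. This and Lemma 1 give (i).

Let $a=f_v(0)$ and $b=f_w(0)$. By (1), $|V_w|$ is stochastically smaller than the absolute value of a variable with density $be^{-2b|x|}$, and similarly for $V_v$. Replacing the two densities one after the other gives
$$
\int f_vf_w\ge\int ab\,e^{-2(a+b)|x|}dx=\frac{ab}{a+b},
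$$
which is (ii).

For $0<t<1$, log-concavity gives $f(ty)f((1-t)y)\ge f_0f(y)$. Therefore
$$
f_{(t,1-t)}(0)=\int f(ty)f((1-t)y)\,dy\ge f_0 .
$$
Equality forces $f$ to be positive everywhere and $\ln f$ to be affine on $[0,\infty)$, which is the Laplace case. Otherwise $\nu(t,1-t)$ is continuous and less than 1 on $(0,1)$. Apply compactness to the two largest entries of $v$, and (ii) to the others. □

### 2.2 Bounds for sparse portfolios

Let $\mathcal G$ be the set of non-zero $v\in\mathbf R_+^K$ with $\|v\|_1\le1$ whose entries are multiples of $1/(KT)$. Call $v$ *$k$-sparse* if it has at most $k$ non-zero entries. There are at most $e^{Ck\ell}$ such vectors in $\mathcal G$.

**Lemma 3** *W.h.p., for every $k\le K$ and every $k$-sparse $v\in\mathcal G$,*
$$
\sup_x|Z_v(x)|\le Ck^{1/4}\sqrt{\frac{T\ell}{\|v\|_2+k^{-1/2}}}+Ck\ell .
$$

*Proof* We have $f_v\le CKT$. By monotonicity it suffices to consider $x\in[-T,T]$ on a grid of mesh $1/(KT^2)$. By Bernstein's inequality and a union bound, w.h.p. the following hold for all such $x$, all $q$ and all $q$-sparse $v',v''\in\mathcal G$:
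$$
|Z_{v'}(x)|\le C\sqrt{Tq\ell},\qquad |Z_{v'}(x)-Z_{v''}(x)|\le C\sqrt{Tpq\ell}+Cq\ell .
$$
Here $p$ is the probability that exactly one of $V_{v'},V_{v''}$ is at least $x$.

Let $v^i$ retain the $2^i$ largest entries of $v$. Then $\|v-v^i\|_2\le2^{-i/2}$. For the pair $v^i,v^{i+1}$ with $2^i<k$, independence and Lemma 1 give
$$
p\le\min\Big\{1,\frac{C2^{-i/2}}{\|v^i\|_2}\Big\}\le\frac{C2^{-i/2}}{\|v^i\|_2+2^{-i/2}}\le\frac{C2^{-i/2}}{\|v\|_2+k^{-1/2}} .
$$
Start from $v^0$ and sum the resulting geometric series over $i$. □

## 3 Few assets

In this section $\kappa<2/3$.

### 3.1 A Gaussian comparison

Let $B$ be the centred Gaussian process on $\mathbf R^{K-s}$ with
$$
B(0)=0,\qquad \mathbf E(B(w)-B(w'))^2=\mathbf E|V_w-V_{w'}| .
$$
It exists because its covariance is the average over $\xi$ of the covariance of a two-sided Brownian motion at the times $V_w$. For $\eta>0$, the processes $B(\eta\,\cdot)$ and $\sqrt\eta\,B$ have the same law.

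For a finite set $\mathcal W$ put $\gamma(\mathcal W)=\mathbf E\max_{\mathcal W}B$. Let $\Gamma$ be the supremum of $\gamma(\mathcal W)$ over the sets $\mathcal W\subset\Delta_{K-s}$ that consist of at most $e^{K\ell^2}$ vectors, each with entries at most $\ell/s$. The scale is
$$
m=\frac{\Gamma}{2\sqrt{f_0T}} .\tag{4}
$$

**Lemma 4** *Every finite subset $\mathcal W$ of the unit $\ell_1$ ball has $\gamma(\mathcal W)\le CK^{1/4}$, and $\Gamma\ge cK^{1/4}$. Hence $m\asymp K^{1/4}T^{-1/2}$.*

*Proof* By Lemma 1, the canonical distance of $B$ is comparable to $\|w-w'\|_2^{1/2}$. Let $H(r)$ be the logarithm of the number of Euclidean balls of radius $r$ needed to cover the unit $\ell_1$ ball of $\mathbf R^K$. By [13], $H(r)\le Cr^{-2}\ln(2Kr^2)$ for $r\ge K^{-1/2}$, and $H(r)\le CK\ln(2/(r\sqrt K))$ for smaller $r$. Dudley's inequality gives
$$
\gamma(\mathcal W)\le C\int_0^1\sqrt{H(r)/r}\,dr\le CK^{1/4}.
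$$

For the lower bound, choose $e^{cK}$ sets of $\lfloor(K-s)/2\rfloor$ indices with pairwise symmetric differences at least $cK$. The equally weighted portfolios on these sets are at Euclidean distance at least $cK^{-1/2}$ from each other. Sudakov's inequality gives $\Gamma\ge cK^{-1/4}\sqrt K$. □

The next lemma uses the smooth-maximum interpolation of [6]. We need an error term that involves only the variances of single coordinates.

**Lemma 5** *Let $Y_1,\dots,Y_T$ be i.i.d. centred vectors in $[-2,2]^d$ whose coordinates have variance at most $p$. Let $S=\sum_iY_i$, and let $G$ be centred Gaussian with the covariance of $S$. For $0<\alpha\le1$,*
$$
\big|\mathbf E\max_kS_k-\mathbf E\max_kG_k\big|\le\frac{\ln d}{\alpha}+C\alpha^2Tp .
$$

*Proof* The function $F(y)=\alpha^{-1}\ln\sum_ke^{\alpha y_k}$ lies between $\max y_k$ and $\max y_k+\alpha^{-1}\ln d$. Let $\pi(y)$ be the probability vector proportional to $(e^{\alpha y_k})_k$. The third derivative of $F$ is $\alpha^2$ times a third central moment under $\pi(y)$, so
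$$
|D^3F(y)[a,b,e]|\le C\alpha^2\sum_k\pi_k(y)(|a_k|^3+|b_k|^3+|e_k|^3).
$$
Take $G$ independent of the $Y_i$, let $Y'$ be a further independent copy of $Y_1$, and put $M_t=\sqrt t\,S+\sqrt{1-t}\,G$. Gaussian integration by parts gives
$$
\frac d{dt}\mathbf EF(M_t)=\frac12\sum_i\mathbf E\Big(t^{-1/2}DF(M_t)[Y_i]-D^2F(M_t)[Y',Y']\Big).
$$
Expand the $i$-th term around $M_t-\sqrt t\,Y_i$, which is independent of $Y_i$ and $Y'$. The first-derivative term has mean zero, and the second-derivative terms cancel in expectation. Along the segment of expansion each $\pi_k$ changes by a factor of at most $e^4$. By independence and $\mathbf E|Y_{ik}|^3\le2p$, the remainder has expectation at most $C\alpha^2p$ in absolute value. Integrate over $t$. □

### 3.2 Upper and lower bounds

**Lemma 6** *Let $h\ge0$ be supported in a set of $s$ indices, with $\|h\|_1\le1$ and $\|h\|_2\ge\ell^{-3}$. Let $\mathcal W$ be a non-empty set of at most $e^{K\ell^2}$ non-negative vectors on the other $K-s$ indices, with $\|w\|_1\le1$ and $\|w\|_2^2\le\ell/s$. Let $0\le x\le4m$. With probability at least $1-2\exp(-s\ell^{5/4})$,*
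$$
\max_{w\in\mathcal W}N_{h+w}(x)-\frac T2=Z_h(x)+Tf_h(0)\left[\sqrt{\frac{\nu(h)}{f_0T}}\;\gamma(\mathcal W)-x+o(m)\right].\tag{5}
$$

*Proof* Note that $f_0\le f_h(0)\le C\ell^3$. Put $Y(w)=\mathbf 1\{V_h+V_w\ge x\}-\mathbf 1\{V_h\ge x\}$. Then $Z_{h+w}(x)-Z_h(x)$ is a sum of $T$ independent centred copies of $Y(w)$, and
$$
\operatorname{Var}Y(w)\le p:=f_h(0)\sqrt{\ell/s}.
$$

The variable $(Y(w)-Y(w'))^2$ indicates that $V_h$ lies between $x-V_w$ and $x-V_{w'}$. By (1), its mean differs from $f_h(0)\mathbf E|V_w-V_{w'}|$ by at most
$$
2f_h(0)^2\,\mathbf E\big[|V_w-V_{w'}|(x+|V_w|+|V_{w'}|)\big].
$$
By Cauchy–Schwarz and Lemma 1, this is a relative error $O\big(f_h(0)(x+\sqrt{\ell/s})\big)=o(1)$. Centring adds a relative error $O(p)=o(1)$. By Sudakov–Fernique, the Gaussian vector corresponding to these sums has expected maximum $(1+o(1))\sqrt{Tf_h(0)}\,\gamma(\mathcal W)$.

Let $M=\max_w(Z_{h+w}(x)-Z_h(x))$. Apply Lemma 5 with $\alpha=(K\ell^2/(Tp))^{1/3}=o(1)$. Its error is at most $\ell^CT^{1/3}K^{1/2}$, which is $o(T^{1/2}K^{1/4})$ because $\kappa<2/3$. Thus
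$$
\mathbf EM=\sqrt{Tf_h(0)}\,\big(\gamma(\mathcal W)+o(K^{1/4})\big).
$$

Talagrand's inequality, in the form of [11], applies to a maximum $M$ of sums of independent centred terms bounded by 2, each sum having variance at most $Tp$. It states that $|M-\mathbf EM|\le C\big(\sqrt{(Tp+\mathbf EM)t}+t\big)$ with probability at least $1-2e^{-t}$. For $t=s\ell^{5/4}$ we have $Tpt\le CTf_h(0)K^{1/2}\ell^{-1/4}$ and $t=o(T^{1/2}K^{1/4})$. So the estimate of $\mathbf EM$ holds for $M$ as well.

Finally, Lemma 2 gives $f_{h+w}(0)=(1+o(1))f_h(0)$. By (2), $\mathbf P(V_{h+w}\ge x)=\frac12-f_h(0)(x+o(m))$. Adding the two contributions gives (5). □

**Theorem 7** *If $\kappa<2/3$, then* (U) *and* (L) *hold with the scale* (4).

*Proof* For (U), round the weights of $\lambda$ down to obtain $v\in\mathcal G$. Each portfolio return changes by at most $C\ell/T=o(m)$.

Suppose first that $\|v\|_2\le\ell^{-2}$. Lemma 3 with $k=K$ gives $\sup_x|Z_v(x)|=o(Tm/\|v\|_2)$. Since $\|v\|_2\ge1/(2\sqrt K)\ge m$, (3) gives $T\mathbf P(V_v\ge\varepsilon m)\le T/2-cTm/\|v\|_2$. Hence $\operatorname{med}(Xv)<\varepsilon m$.

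Otherwise write $v=h+w$, where $h$ retains the $s$ largest positions of $\lambda$. Then $\|h\|_2\ge\ell^{-3}$, $\nu(h)\le\nu(\lambda)$ and $\eta:=\|w\|_1\le\eta(\lambda)$. Let $\mathcal W_\eta$ consist of all grid vectors on the remaining indices with sum $\eta$ and entries in $[0,1/s]$. It contains $w$. By scaling,
$$
\gamma(\mathcal W_\eta)\le\sqrt\eta\,\Gamma+o(K^{1/4}).
$$
Here we use the definition of $\Gamma$ if $\eta\ge1/\ell$, and Lemma 4 if $\eta<1/\ell$.

There are at most $e^{Cs\ell}$ choices of the index set, $h$ and $\eta$. So w.h.p. (5) holds for all of them and for all multiples $x$ of $\varepsilon m$ in $[0,4m]$. Lemma 3 with $k=s$ gives $Z_h(x)=o(Tf_h(0)m)$. Consequently
$$
N_v(x)-T/2\le Tf_h(0)\,[\,m\Phi(\nu(h),\eta)-x+o(m)\,].
$$
Choose $x$ to exceed $m\Phi(\nu(h),\eta)$ by between $\varepsilon m$ and $2\varepsilon m$. The right side is then negative. As $\varepsilon$ is arbitrary, (U) follows.

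For (L), put $\eta=1-\|h\|_1$. Take a set $\mathcal W$ in the definition of $\Gamma$ with $\gamma(\mathcal W)\ge\Gamma-1$, and apply Lemma 6 to $\eta\mathcal W$ with $x=(1-\varepsilon)m\Phi(\nu(h),\eta)$. Chebyshev's inequality gives $Z_h(x)=o(Tm)$ w.h.p. So the right side of (5) is positive, and some $h+w\in\Delta_K$ has median at least $x$. □

## 4 Many assets

In this section $\kappa>2/3$, and we put
$$
L=\ln\frac K{T^{2/3}},\qquad m=\Big(\frac{8L}{9f_0T}\Big)^{1/3},\qquad n=Tm .\tag{6}
$$
Then $L\asymp\ell$, $n\asymp T^{2/3}\ell^{1/3}$, $s\asymp T^{2/3}\ell^{-4}$ and $L/m^2=\frac98f_0n$.

For the upper bound we add the small positions one at a time, in decreasing order of size, and follow a smoothed count of the observations above the threshold. The use of a Hamilton–Jacobi equation to bound exponential moments follows [3]. Imposing a union bound on every initial segment is the device of the generalized random energy model [8].

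### 4.1 Rounding the weights

**Definition 3** A pair $(h,w)$ of non-negative vectors with disjoint supports is *admissible* if, for some integer $q\in[s,s\ell]$:

- $h\in\mathcal G$ is $q$-sparse;
- $\|w\|_1\le1$, and the non-zero entries of $w$ are integer powers of $1+\ell^{-3}$ lying in $[1/(2KT),\,1/(q\ln\ell)]$.

**Lemma 8** *Fix $\varepsilon>0$. W.h.p., for every $\lambda\in\Delta_K$ there is an admissible pair with $h\le\lambda$, $\|w\|_1\le\eta(\lambda)$ and*
$$
N_\lambda(x+\varepsilon m)\le N_{h+w}(x)+s\quad\text{for all }x .
$$

*Proof* Since $\sum_{s\le q\le s\ell}1/q\ge\ln\ell$, some $q$ in this range has $\lambda_{(q)}\le1/(q\ln\ell)$. Round the $q$ largest weights down to obtain $h\in\mathcal G$. Among the other weights, discard those below $1/(KT)$ and round the rest down to powers of $1+\ell^{-3}$, obtaining $w$. Then $\lambda=h+w+e+e'$, where $e\ge0$ and
$$
\|e'\|_1\le1/T,\qquad\|e\|_1\le\ell^{-3},\qquad\|e\|_\infty\le\ell^{-3}/s .
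$$
All entries of $Xe'$ are $o(m)$.

By Bernstein's inequality and a union bound, w.h.p. every submatrix of $X$ with $s$ rows and at most $s$ columns has sum at most $Cs\sqrt{s\ell}$. The vector $s\ell^3e$ is a convex combination of indicators of sets of at most $s$ columns. So the average of $Xe$ over any $s$ rows is at most $C\ell^{-3}\sqrt{\ell/s}=o(m)$. Hence fewer than $s$ entries of $Xe$ exceed $\varepsilon m/2$. □

### 4.2 Bound from a potential function

Fix $z>0$ and $A>0$. Let $g$ be standard normal and let $\zeta$ have density $2y$ on $[0,1]$, independently of each other and of $\xi$. Define
$$
\Psi(t,r,u)=\mathbf P\big(u+\sqrt{2At}\,\zeta+\sqrt r\,g\ge z\big).
$$
Conditioning on $\zeta$ shows that, for $\ell^{-2}\le t\le2$ and $r\ge\ell^{-2}$, all partial derivatives of order at most four are bounded by $\ell^C$.

We also have $\Psi=\mathbf E\varphi(t,u+\sqrt r\,g)$, where $\varphi(t,u)=\big(1-(z-u)_+^2/(2At)\big)_+$. This function is locally Lipschitz and satisfies $\partial_t\varphi=\frac A2(\partial_u\varphi)^2$ almost everywhere. Jensen's inequality and the heat equation give
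$$
\partial_t\Psi\ge\tfrac A2(\partial_u\Psi)^2,\qquad\partial_r\Psi=\tfrac12\partial_u^2\Psi .\tag{7}
$$

**Lemma 9** *Let $T$ be large, $0<b\le1/s$, $t,r\ge\ell^{-2}$ and $t+b\le2$. Put $\omega=b/m$ and $\alpha=Am^2/b$. For every $u$,*
$$
\mathbf E\exp\Big(\alpha\big[\Psi(t,r,u+\omega\xi_1)-\Psi(t+b,r+\omega^2,u)-bT^{-1/2}\big]\Big)\le1 .
$$

*Proof* Let $D=\Psi(t,r,u+\omega\xi_1)-\Psi(t,r,u)$. Expand $D$, $D^2$ and $D^3$ in $\omega\xi_1$ with a fourth-order remainder. The odd moments of $\xi_1$ vanish, so
$$
\mathbf ED=\tfrac12\omega^2\partial_u^2\Psi+O(\ell^C\omega^4),\quad \mathbf ED^2=\omega^2(\partial_u\Psi)^2+O(\ell^C\omega^4),\quad \mathbf ED^3=O(\ell^C\omega^4).
$$
Moreover $|\alpha D|\le\ell^C\alpha\omega|\xi_1|$, where $\alpha\omega=Am$ and $\xi_1$ has exponential tails. Expanding the exponential, and using $\ln y\le y-1$ and $\alpha\omega^2=Ab$, we get
$$
\alpha^{-1}\ln\mathbf Ee^{\alpha D}\le\tfrac12\omega^2\partial_u^2\Psi+\tfrac A2b(\partial_u\Psi)^2+\ell^C\omega^4(1+\alpha^3).
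$$
By (7) and Taylor's formula, the first two terms sum to at most
$$
\Psi(t+b,r+\omega^2,u)-\Psi(t,r,u)+\ell^C(b^2+\omega^4).
$$
The total error is at most $\ell^Cb\,(b+b^3m^{-4}+m^2)\le\ell^CbT^{-2/3}\le bT^{-1/2}$. □

For an admissible pair, let $t_0$ be the least multiple of $\ell^{-2}$ that is at least $\|w\|_1+\ell^{-2}$. Let $r_0$ be the least such multiple that is at least $\|w\|_2^2/m^2+\ell^{-2}$. Then $t_0=\|w\|_1+o(1)$ and $m^2r_0\le2/s$. Put $\tau=\|h\|_2+s^{-1/2}$, so that $m\le\tau\le2$.

**Lemma 10** *Fix $z,A,\varepsilon>0$. W.h.p., every admissible pair satisfies*
$$
N_{h+w}((z+\varepsilon)m)\le T\,\mathbf E\Psi(t_0,r_0,V_h/m)+\frac{9f_0n\|w\|_1}{8A}+o(n/\tau).\tag{8}
$$

*Proof* List the non-zero entries of $w$ as $b_1\ge\dots\ge b_d$, breaking ties by index. Let $w^k$ retain the first $k$ of them. Set
$$
t_k=t_{k-1}-b_k,\qquad r_k=r_{k-1}-b_k^2/m^2,\qquad\alpha_k=Am^2/b_k,
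$$
$$
P_k=\sum_{i=1}^T\Psi\big(t_k,r_k,(X(h+w^k))_i/m\big),\qquad D_k=P_k-P_{k-1}-b_k\sqrt T .
$$
For a fixed pair, step $k$ uses a column independent of all those used before, and its entries are independent. By Lemma 9, the sum $S_k=\sum_{l\le k}\alpha_lD_l$ satisfies $\mathbf Ee^{S_k}\le1$.

The random variable $S_k$ is determined by the choice of $t_0,r_0,h,w^k$. Each $b_l$ has at most $C\ell^4$ possible values, and $\binom Kk\le e^s(K/s)^k$. For given $q$ and $k$, the number of choices is therefore at most
$$
e^{Cq\ell}\binom Kk(C\ell^4)^k\le\exp(Cq\ell+kL'),\qquad L'=L+C\ln\ell .
$$
Markov's inequality and a union bound show, after increasing the constant, that w.h.p. $S_k\le Cq\ell+kL'$ for all admissible pairs and all $k$.

The numbers $1/\alpha_k$ are non-increasing. With $1/\alpha_{d+1}=0$, summation by parts gives
$$
\sum_{k=1}^dD_k=\sum_{k=1}^d\Big(\frac1{\alpha_k}-\frac1{\alpha_{k+1}}\Big)S_k\le\frac{Cq\ell b_1+L'\|w\|_1}{Am^2}.
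$$
Since $qb_1\le1/\ln\ell$, it follows that
$$
P_d\le P_0+\frac{9f_0n\|w\|_1}{8A}+o(n).
$$
This is also true when $w=0$.

We now estimate $P_d$ and $P_0$. As $r_d\le2\ell^{-2}$, for $u\ge z+\varepsilon$ we have $\Psi(t_d,r_d,u)\ge1-e^{-\varepsilon^2\ell^2/4}\ge1-1/T$. Thus $N_{h+w}((z+\varepsilon)m)\le P_d+1$.

The function $\Psi(t_0,r_0,\cdot)$ is a mixture of indicators of half-lines. So $P_0$ differs from $T\mathbf E\Psi(t_0,r_0,V_h/m)$ by at most $\sup_x|Z_h(x)|$. Lemma 3 with $k=\lfloor s\ell\rfloor$ bounds this by $CT^{2/3}/\sqrt\tau=o(n/\tau)$. □

### 4.3 An explicit portfolio

For the lower bound we weight each remaining asset by a truncated likelihood ratio, as in the analysis of importance sampling in [5].

**Lemma 11** *Statement* (L) *holds with the scale* (6).

*Proof* Let $\eta=1-\|h\|_1$, $u=Xh$ and $x=(1-\varepsilon)m\Phi(\nu(h),\eta)$. Thus $x^3=6(1-\varepsilon)^3L\eta^2/(f_h(0)T)$. Define
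$$
y_i=\begin{cases}(x-u_i)/\eta&\text{if }\operatorname{med}(u)\le u_i\le x,\\0&\text{otherwise.}\end{cases}
$$
W.h.p. $\sup|Z_h|\le\ell\sqrt T$, by Hoeffding's inequality at $T$ quantiles of $V_h$. Then $\operatorname{med}(u)=o(m)$ and $0\le y_i\le Cm$. By (1),
$$
\sum_iy_i^2=(1+o(1))\frac{Tf_h(0)x^3}{3\eta^2}=\big(2(1-\varepsilon)^3+o(1)\big)L .
$$
Condition on the first $J$ columns, assuming these estimates.

Let $\Lambda(y)=\ln\mathbf Ee^{y\xi_1}$. Let $\chi$ equal 1 up to $(1-\varepsilon)^2L$, equal 0 from $(1-\varepsilon)L$ on, and be linear in between. For $j>J$ put
$$
S_j=\sum_i\big(y_iX_{ij}-\Lambda(y_i)\big),\qquad W_j=e^{S_j}\chi(S_j),\qquad\lambda_j=\frac{\eta W_j}{\sum_{k>J}W_k}.\tag{9}
$$

Let $Q$ be the law of column $j$ reweighted by $e^{S_j}$. Under $Q$ its entries are independent, with means $\Lambda'(y_i)=(1+o(1))y_i$, variances $1+o(1)$ and uniformly exponential tails. Hence $S_j$ has $Q$-mean $((1-\varepsilon)^3+o(1))L$ and $Q$-variance $O(L)$. Chebyshev's inequality gives $\mathbf EW_j=\mathbf E_Q\chi(S_j)=1-o(1)$.

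As a function of $X_{ij}$, $\chi(S_j)$ has Lipschitz constant $O(y_i/L)$. Its $Q$-covariance with $X_{ij}$ is therefore $O(y_i/L)$, and
$$
\mathbf E(W_jX_{ij})=\mathbf E_Q\big(\chi(S_j)X_{ij}\big)=y_i+o(m).
$$

We have $W_j\le M:=e^{(1-\varepsilon)L}$. Thus $\mathbf EW_j^k\le M^{k-1}$ and $\mathbf E|W_jX_{ij}|^k\le k!\,C^kM^{k-1}$ for $k\ge2$. By Bernstein's inequality, w.h.p. the averages over $j>J$ of $W_j$ and of $W_jX_{ij}$, for all $i$, are within $C\sqrt{M\ell/K}+CM\ell/K$ of their means. This error is $o(m)$, because $M/K=T^{-2/3}e^{-\varepsilon L}$.

Therefore $(X\lambda)_i=u_i+\eta y_i+o(m)$ for all $i$. Each of the $(T+1)/2$ rows with $u_i\ge\operatorname{med}(u)$ has return at least $x-o(m)$. □

**Theorem 12** *If $\kappa>2/3$, then* (U) *and* (L) *hold with the scale* (6).

*Proof* Only (U) remains. Given $\lambda$, take the pair of Lemma 8 and write $\eta=\|w\|_1$. We shall use Lemma 10 for finitely many $(z,A)$, chosen independently of $T$.

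Suppose that $\|h\|_2<1/\ell$, so $\tau=o(1)$. Take $z=\varepsilon$ and $A=\varepsilon^2/16$, so that $\sqrt{2At_0}\le\varepsilon/2$. The variable $V_h+m\sqrt{r_0}\,g$ has an even log-concave density and standard deviation at most $C\tau$. By (3), $\mathbf E\Psi(t_0,r_0,V_h/m)\le\frac12-cm/\tau$. Lemmas 8 and 10 give
$$
N_\lambda(3\varepsilon m)\le T/2-cn/\tau+O(n)+o(n/\tau)<T/2 .
$$

Suppose now that $\|h\|_2\ge1/\ell$. Apply (2) to $V_h$, conditionally on $\zeta$ and $g$. Since $\mathbf E\zeta=2/3$,
$$
\mathbf E\Psi(t_0,r_0,V_h/m)\le\tfrac12-f_h(0)\,m\big(z-\tfrac23\sqrt{2At_0}\big)+Cf_h(0)^2/s .
$$
Here $f_h(0)/s=o(m)$ and $1/\tau\le Cf_h(0)$. Lemmas 8 and 10 now give
$$
N_\lambda((z+2\varepsilon)m)-\frac T2\le nf_h(0)\Big[\frac23\sqrt{2A\eta}+\frac{9\nu(h)\eta}{8A}-z+o(1)\Big].\tag{10}
$$
The substitution $y=\sqrt{2A\eta}$ shows that
$$
\inf_{A>0}\Big(\frac23\sqrt{2A\eta}+\frac{9\nu\eta}{8A}\Big)=\inf_{y>0}\Big(\frac{2y}3+\frac{9\nu\eta^2}{4y^2}\Big)=\Phi(\nu,\eta).
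$$
By compactness, finitely many values of $A$ attain this infimum to within $\varepsilon$ for all $(\nu,\eta)\in[0,1]^2$. Take such an $A$, and a multiple $z$ of $\varepsilon$ exceeding $\Phi(\nu(h),\eta)$ by between $2\varepsilon$ and $3\varepsilon$. The right side of (10) is then negative, so $\operatorname{med}(X\lambda)<m[\Phi(\nu(h),\eta)+5\varepsilon]$. Finally, $\nu(h)\le\nu(\lambda)$ and $\eta\le\eta(\lambda)$. □

## 5 The optimal portfolio

### 5.1 The two laws

We allow the first asset to have a true advantage $\mu\ge0$. The choice $\mu=0$ gives pure noise.

For $\theta\ge0$, the function $a\mapsto\theta a+\Phi(a,1-a)$ is strictly concave on $[0,1]$, with infinite slope at both ends. It has a unique maximizer $a_\theta\in(0,1)$, and we call its maximum $v_\theta$. In particular,
$$
v_0=1,\qquad a_0=\begin{cases}1/2&\text{if }\kappa<2/3,\\1/3&\text{if }\kappa>2/3.\end{cases}
$$

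**Theorem 13** *Let $X$ be as in Definition 1, with unit variance. Let $m$ be given by* (4) *if $\kappa<2/3$ and by* (6) *if $\kappa>2/3$. Let $R_{ij}=X_{ij}+\mu\mathbf 1\{j=1\}$, where $\mu\ge0$ and $\mu/m\to\theta<\infty$. The following limits hold in probability.*

(i) *The optimal value of* (P)*, divided by $m$, tends to $v_\theta$.*

(ii) *If $f$ is not a Laplace density, then, uniformly over the optimal portfolios $\lambda$,*
$$
\lambda_{(1)}\to a_\theta,\qquad\lambda_{(2)}+\dots+\lambda_{(s)}\to0 .
$$
*If moreover $\theta>0$, then $\lambda_1\to a_\theta$.*

*Proof* Statement (L) with $J=1$ and $h=(a_\theta)$ gives a portfolio of value at least $m(v_\theta-o(1))$.

For any portfolio put $a=1-\eta(\lambda)$. The weights outside the $s$ largest have Euclidean norm at most $s^{-1/2}$, so Lemma 2 gives $\nu(\lambda)\le a+o(1)$. Also $\lambda_1\le a$. By (U), w.h.p.
$$
\frac{\operatorname{med}(R\lambda)}m\le\theta\lambda_1+\Phi(\nu(\lambda),1-a)+o(1)\le\theta a+\Phi(a,1-a)+o(1)\le v_\theta+o(1).
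$$
This proves (i).

For an optimal portfolio, all these inequalities are asymptotically tight. The last one gives $a\to a_\theta$. The middle one then gives $\nu(\lambda)\to a_\theta$ and $\theta(a-\lambda_1)\to0$. Lemma 2(iii), applied to the $s$ largest weights, forces $\lambda_{(2)}\to0$. By Lemma 2(i) and (ii),
$$
\nu(\lambda)\le\lambda_{(1)}+C\sqrt{\lambda_{(2)}} .
$$
Together with $\lambda_{(1)}\le a$, this proves (ii). □

*Example 1* For returns uniform on $(0,1)$ and $\kappa>2/3$, the optimal median is
$$
\frac12+\frac{1+o(1)}3\left(\frac{2\ln(KT^{-2/3})}T\right)^{1/3}
$$
in probability. One asset receives a third of the wealth in the limit, and the rest is spread over at least $T^{2/3-o(1)}$ assets.

*Remark 1* For pure noise with known $f$ and $\kappa>2/3$, formula (9) with $h=(1/3)$ reaches a fraction $1-\varepsilon-o(1)$ of the optimum of the centred problem w.h.p. It takes $O(TK)$ arithmetic operations and function evaluations. This contrasts with the worst-case APX-hardness proved in [2].

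In the model of Theorem 13, the true median of a portfolio is $\mu\lambda_1$, so its best possible value is $\mu$.

**Corollary 14** *In Theorem 13, suppose that $f$ is not a Laplace density and that $\mu/\sqrt{\ln K/T}\to\infty$. W.h.p., the asset with the largest sample mean and the asset with the largest sample median both have true median $\mu$. Every optimal solution of* (P) *has true median at most $(a_\theta+o(1))\mu$.*

*Proof* By the inequalities of Bernstein and Hoeffding and by (3), all column means and column medians of $X$ are $O(\sqrt{\ln K/T})$ w.h.p. So both rules select asset 1. The last claim follows from $\lambda_1\le\lambda_{(1)}$. □

The range $\sqrt{\ln K/T}\ll\mu\ll m$ spans a power of $T$. Throughout it, solving (P) forfeits asymptotically at least half of the advantage if $\kappa<2/3$, and at least two thirds if $\kappa>2/3$.

### 5.2 A common factor

Put $p=1$ if $\kappa<2/3$ and $p=2$ if $\kappa>2/3$. Define $\beta_p>0$ by
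$$
\beta_p^2=\max_{0<a<1}\frac{a^2(1-a)^{2p}}{1-(1-a)^{2p}} .
$$
Numerically, $\beta_1\approx0.300$ and $\beta_2\approx0.170$.

**Theorem 15** *Let $T,K$ be as in Definition 1. Let $R_{ij}=\beta X_{i0}+X_{ij}$, where $\beta>0$ is fixed and the $X_{ij}$, $0\le j\le K$, are independent standard normal variables. The largest weight of an optimal portfolio tends in probability to*
$$
a^*=\begin{cases}\dfrac{1+\sqrt{1-4p(p+1)\beta^2}}{2(p+1)}&\text{if }\beta<\beta_p,\\[2mm]0&\text{if }\beta>\beta_p.\end{cases}
$$

*Proof* Regard $(\beta,\lambda)/(1+\beta)$ as a portfolio of $K+1$ independent assets, and take $m$ and $s$ for that model. Here $\nu$ is the Euclidean norm, and $\Phi$ is homogeneous of degree one. Let $a$ be the sum of the $s-1$ largest weights of $\lambda$. Then $\|\lambda\|_2^2\le\lambda_{(1)}a+o(1)\le a^2+o(1)$, and (U) gives
$$
\frac{\operatorname{med}(R\lambda)}m\le\Phi\Big(\sqrt{\beta^2+\|\lambda\|_2^2},\,1-a\Big)+o(1)\le\Phi\big(\sqrt{\beta^2+a^2},\,1-a\big)+o(1).
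$$
For each fixed $a\in[0,1)$, statement (L) with $h=(\beta,a)/(1+\beta)$ shows that the last value is attained asymptotically. That value is an increasing function of $\psi(a)=(\beta^2+a^2)(1-a)^{2p}$.

If $\beta>\beta_p$, then $\psi(a)<\psi(0)$ for all $a>0$. If $\beta<\beta_p$, the maximum of $\psi$ is interior. As $\psi'$ has the sign of $a-(p+1)a^2-p\beta^2$, it lies at the larger root of this polynomial. In both cases $a^*$ is the unique maximizer.

An optimal portfolio therefore has $a\to a^*$ and $\|\lambda\|_2\to a^*$. The inequalities $\lambda_{(1)}\le a$ and $\|\lambda\|_2^2\le\lambda_{(1)}a+o(1)$ give $\lambda_{(1)}\to a^*$. □

Thus the large position survives a weak factor and disappears with a jump at $\beta_p$.

### 5.3 Comparison with the computational results

The tests in [2] have $T\le45$ and $K\le50$. They give a largest weight near $0.8$ for uniform data and near $0.35$ for stock data. These sizes are too small for our limits to be visible. For uniform data with $T=35$ and $K=50$, the leading term in Example 1 is about $0.15$. Choosing the best single asset, an effect of lower order in the limit, already gains about $0.18$.

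We do not claim that Theorem 13 explains the value $0.35$. Stock returns are dependent, and Theorem 15 shows that dependence changes the limit.

## 6 Future research

For independent symmetric log-concave returns, we have shown that the optimal sample median is governed by a balance between the width of the portfolio and the mass of its small positions. Several cases remain open. We have not treated $\kappa=2/3$, where the largest weight must pass from one law to the other. For $\kappa<2/3$ we have not found the constant in the optimal value, which would require the asymptotics of $\Gamma/K^{1/4}$. For Laplace returns $\nu(t,1-t)=1$, so the leading order does not decide between one large position and two. Finally, heavy-tailed and contaminated returns, which motivate the median in robust statistics, lie outside the log-concave class and require a separate study of the width.
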